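# Optimal Multimarginal Schrödinger Bridge: Sharp Threshold for Recovering a Hidden Tree from Unlabeled Snapshots

Claude

*Autonomous unpublished manuscript*

**Abstract.** The optimal multimarginal Schrödinger bridge (MSB) of Bondar and Halder selects a tree over given measures. We determine when it selects the tree that generated them. In our model, $n$ particles at equilibrium evolve along a hidden tree with $s$ vertices, and only their empirical measure is seen at each vertex. All snapshots thus have the same law, and no correspondences are given. We find an explicit function $\Gamma$ of the spectrum of the dynamics with the following property. For polynomially large $n$, the optimal MSB recovers a uniformly random tree exactly if $\log s\le(1-\epsilon)\Gamma$, and every estimator fails if $\log s\ge(1+\epsilon)\Gamma$. For arbitrary $n$, we bound the error of the optimal MSB with a tempered ground cost, for every tree and with unknown edge durations. For Brownian particles in dimension $d$ with step variance $\eta$, the largest recoverable $\log s$ has order $\min\{n,\eta^{-d/2}\}$.

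## I. Introduction

**Optimal multimarginal Schrödinger bridge (MSB).** Place finitely supported probability measures $\mu_1,\dots,\mu_s$, $s\ge3$, at the vertices of a connected graph. Fix a ground cost $c\ge0$ and $\eta>0$. The MSB is the coupling that minimizes the expected sum of $c$ over the edges, minus $\eta$ times the Shannon entropy. Bondar and Halder [1] minimize over the graph as well. Building on [2], they show that the minimum is attained by a minimum spanning tree $\mathcal T^{\rm opt}$ for the weights

$$g_{uv}=\min_{\pi\in\Pi(\mu_u,\mu_v)}{\rm D_{KL}}\big(\pi\,\|\,e^{-c/\eta}\mu_u\otimes\mu_v\big),\tag{1}$$

where $\Pi$ denotes the set of couplings.

We take empirical measures $\mu_u=\frac1n\sum_{a=1}^n\delta_{x_{u,a}}$, and take $e^{-c/\eta}$ proportional to a bounded symmetric kernel $k>0$. Up to an additive constant common to all pairs, $-ng_{uv}$ then equals

$$F_{uv}:=\max_P\sum_{a,b}P_{ab}\log\frac{k(x_{u,a},x_{v,b})}{nP_{ab}},\tag{2}$$

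where $P$ ranges over the $n\times n$ doubly stochastic matrices. The maximizer is the unique doubly stochastic scaling of the rows and columns of $[k(x_{u,a},x_{v,b})]$, which the Sinkhorn recursion computes. So $\mathcal T^{\rm opt}$ is a maximum spanning tree for $F$.

**Related works.** Graph-structured transport is usually studied for a given graph [2], [3]. The graph is optimized in [1], where an experiment returns five video frames in their true order. No recovery guarantee is proved there.

With joint samples, a tree can be learned by the Chow–Liu algorithm [4]. Its error exponent for Gaussian trees was found in [5] by studying single edge exchanges, as we also do. Planted trees and cycles with independent edge weights are treated in [6], [7].

The closest statistical work concerns *broken samples*, in which two point clouds are observed without correspondences. Bai and Hsing [8] and Jiao, Wu and Xu [9] characterize when dependence between them can be detected. The tests in [9] use the Gaussian fluctuations of the empirical measures, which also underlie [10]. Recovery of the correspondences among several views is studied in [11].

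For a fixed kernel, the large-sample behavior of Schrödinger bridges and Sinkhorn costs is analyzed in [12], [13]. We use McCullagh's approximation of the permanent [14], see also [15], together with tools of Han and Niles-Weed [16]. To our knowledge, no earlier work gives a threshold for recovering a graph from unlabeled snapshots of one population.

**Tree recovery problem.** Consider a reversible Markov process on a Polish space with stationary law $m$. Suppose that its transition densities with respect to $m$ are positive and satisfy, pointwise,

$$k_t(x,y)=1+\sum_{j\ge1}\rho_j^t\phi_j(x)\phi_j(y),\qquad t\ge\tfrac12.\tag{3}$$

Here $1,\phi_1,\phi_2,\dots$ are orthonormal, $1>\rho_1\ge\rho_2\ge\dots>0$, and the sum may be finite. Put $k:=k_1$ and

$$\Lambda:=\sup_xk_{1/2}(x,x),\quad\gamma:=1-\rho_1,\quad D:=\sum_j\rho_j^2,\quad I:=-\frac12\sum_j\log(1-\rho_j^2).$$

We assume $\Lambda<\infty$, so that $k_t\le\Lambda$ and $\sum_j\sqrt{\rho_j}\le\Lambda$. Examples include irreducible reversible continuous-time chains on finite sets, and smooth Langevin diffusions on compact connected manifolds.

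Let $\mathcal T$ be an unknown tree on $\{1,\dots,s\}$. Draw $n$ independent particles from $m$ at any root. Along each edge, move a copy of every particle independently by $k$. We observe only $\mu_1,\dots,\mu_s$, and ask when $\mathcal T^{\rm opt}=\mathcal T$, and whether another estimator could do better.

**Motivation.** The optimal MSB is meant to reveal how snapshots depend on one another. Marginal laws alone cannot do this. Even out of equilibrium, vertices at equal depth have the same law, and at equilibrium all vertices do. The tree must then be read from fluctuations of size $n^{-1/2}$.

**Contributions.** Define

$$J(\theta):=\theta I+\frac12\sum_j\log(1-\theta^2\rho_j^2),$$

$$\Gamma_{\rm near}:=\frac12\sum_j\log\Big(1+\frac{\rho_j^2}{2(1+\rho_j)}\Big),\quad\Gamma_{\rm far}:=\max_{0\le\theta\le1}\frac{2J(\theta)}{1+3\theta},\quad\Gamma:=\min\{\Gamma_{\rm near},\Gamma_{\rm far}\}.\tag{4}$$

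We prove three results.

- When $n$ is at least polynomial in $\Lambda$, $1/\gamma$ and $\log s$, the weights (2) are log-likelihoods up to a common constant and a small error. The error probability of $\mathcal T^{\rm opt}$ is then essentially at most twice the Bayes error (Corollary 1).
- In this regime, exact recovery of a uniformly random tree has a sharp threshold at $\log s=\Gamma$, and $\mathcal T^{\rm opt}$ attains it (Theorem 1). Additional particles do not raise the threshold.
- For every $n$, a tempered ground cost gives an exponential error bound for every tree, even with unknown edge durations (Theorem 2). For Brownian particles the resulting condition on $\log s$ is optimal up to a constant factor (Corollary 2).

**Organization.** Sec. II compares the optimal MSB with maximum likelihood. Sec. III proves the sharp threshold. Sec. IV treats arbitrary $n$, Sec. V specializes to Brownian particles, and Sec. VI concludes. Throughout, $C$ denotes an absolute constant that may change between occurrences.

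## II. Optimal MSB and Maximum Likelihood Tree

**Proposition 1.** *List the particles of each snapshot in an independent uniformly random order. Given $\mathcal T$, the lists have density $\prod_{uv\in\mathcal T}L_{uv}$ with respect to $m^{\otimes ns}$, where*

$$L_{uv}:=\frac{{\rm per}[k(x_{u,a},x_{v,b})]}{n!}=e^{F_{uv}}\,\frac{{\rm per}(nP)}{n!}\tag{5}$$

*and $P$ is the maximizer in (2).*

*Proof.* The labeled density is $\prod_{uv\in\mathcal T}\prod_ak(x_{u,a},x_{v,a})$. Average it over the $s$ permutations. On a tree, the relative permutations along the edges are independent and uniform, so the average factorizes. For the second identity, write $k(x_{u,a},x_{v,b})=\alpha_a\beta_b\,nP_{ab}$. Then $e^{F_{uv}}=\prod_a\alpha_a\prod_b\beta_b$. ∎

So if $\mathcal T$ is uniform over the $s^{s-2}$ trees, a maximum spanning tree $\mathcal T^{\rm ML}$ for the weights $\log L_{uv}$ has the least error probability of all estimators. We will show that the last factor in (5) is nearly the same for all pairs.

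For the rest of this section, fix $\delta\in(0,1)$, let

$$\Theta:=\max\{2,\Lambda,1/\gamma,\log(s/\delta)\},$$

and assume $n\ge\Theta^{C_0}$ for a sufficiently large absolute constant $C_0$. We write $O_*(x)$ for a quantity of norm at most $\Theta^Cx$.

### A. The Permanent

We need McCullagh's formula [14] with an error polynomial in $\Theta$. The bound on high degrees below follows the approach of [16].

**Proposition 2.** *Let $P$ be doubly stochastic and $A:=P-\mathbf 1\mathbf 1^\top/n$. Suppose that $A$ has operator norm at most $1-\frac1{2\Theta}$, trace norm $O_*(1)$, and entries $O_*(1/n)$. Then*

$$\log\frac{{\rm per}(nP)}{n!}=-\frac12\log\det({\rm Id}-A^\top A)+O_*(n^{-1/8}).$$

*Proof.* Take a singular value decomposition $A=\sum_i\sigma_i\mathbf u_i\mathbf v_i^\top$ with $\sigma_i>0$. With independent standard complex Gaussians $\omega_i$, set

$$X=\sum_i\sqrt{\sigma_i}\,\omega_i\mathbf u_i,\qquad Y=\sum_i\sqrt{\sigma_i}\,\omega_i\mathbf v_i.$$

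Let $e_j$ and $p_r$ be the elementary symmetric polynomials and the power sums. Then

$$\mathbb EX_a\overline{Y_b}=A_{ab},\qquad|X|=|Y|,\qquad p_1(X)=p_1(Y)=0,\qquad p_2(X)=p_2(Y)=\sum_i\sigma_i\omega_i^2.$$

By Wick's formula, the sum of all $j\times j$ subpermanents of $A$ is $\mathbb E\,e_j(X)\overline{e_j(Y)}$. Expanding $nP=\mathbf 1\mathbf 1^\top+nA$ gives

$$\frac{{\rm per}(nP)}{n!}=\sum_{j=0}^nw_j\,\mathbb E\,e_j(X)\overline{e_j(Y)},\qquad w_j:=\frac{n^j(n-j)!}{n!}.\tag{6}$$

Split the sum at $j_0:=\lfloor n^{1/12}\rfloor$, and put $t:=1+\frac1{4\Theta}$.

*High degrees.* Since $p_1(X)=0$, the AM–GM inequality gives $\prod_a|1+zX_a|^2\le(1+|z|^2|X|^2/n)^n$. Cauchy's estimate, optimized over $|z|$, yields

$$|e_j(X)|^2\le\frac{n^n}{j^j(n-j)^{n-j}}\Big(\frac{|X|^2}n\Big)^j\le(n+1)\binom nj\Big(\frac{|X|^2}n\Big)^j.$$

The same holds for $Y$. So the $j$th term of (6) has modulus at most $(n+1)\mathbb E|X|^{2j}/j!$. The terms with $j>j_0$ contribute at most

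$$(n+1)t^{-j_0}\,\mathbb Ee^{t|X|^2}=(n+1)t^{-j_0}\prod_i(1-t\sigma_i)^{-1}=(n+1)t^{-j_0}e^{O_*(1)}\le1/n.$$

*Low degrees.* Work with polynomials in $\omega$ under the $L^2$ norm, discarding degrees above $j_0$. Different degrees are orthogonal. A homogeneous polynomial of degree $r$ has squared norm $r!$ times that of its symmetric coefficient tensor. Symmetrization is an orthogonal projection, so $\|hh'\|^2\le\binom{r+j}r\|h\|^2\|h'\|^2$ for homogeneous $h,h'$ of degrees $r,j$.

Let $H:=(AA^\top)^{1/2}$. Then $\|p_r(X)\|^2=r!\sum_{a,b}H_{ab}^r$. Also $H_{ab}^2\le(AA^\top)_{aa}=O_*(1/n)$ and $\sum_{a,b} H_{ab}^2=O_*(1)$. Hence truncated multiplication by $\sum_{r\ge3}(-1)^{r-1}p_r(X)/r$ is an operator $\mathcal W$ with

$$\|\mathcal W\|\le\sum_{r\ge3}\Big(j_0^r\sum_{a,b}|H_{ab}|^r\Big)^{1/2}=O_*(j_0^{3/2}n^{-1/4})=O_*(n^{-1/8}).$$

Let $\Phi_j$ be the degree $j$ part of $e^{-p_2(X)/2}$, and let $\Phi:=\sum_{j\le j_0}\Phi_j$. Newton's identities give $\sum_{j\le j_0}e_j(X)=e^{\mathcal W}\Phi$. The same argument applies to $Y$, with the same $\Phi$. Since $w_j=1+O(j_0^2/n)$ for $j\le j_0$, the low degrees contribute $(1+O_*(n^{-1/8}))\|\Phi\|^2$.

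Finally, a Gaussian integral gives $\sum_j\tau^j\|\Phi_j\|^2=\prod_i(1-\tau^2\sigma_i^2)^{-1/2}$ for $0\le\tau\le t$. Use $\tau=1$ for the total and $\tau=t$ for the tail. This shows that $\|\Phi\|^2$ is within $1/n$ of $\det({\rm Id}-A^\top A)^{-1/2}$, which is at least one. ∎

### B. Expansion of the Edge Weights

Let $f(x):=(\sqrt{\rho_j}\phi_j(x))_j\in\ell^2$ and $S:={\rm diag}(\rho_j)$. Then $k(x,y)=1+\langle f(x),f(y)\rangle$ and $|f|^2\le\Lambda$. Define

$$z_u:=\frac1{\sqrt n}\sum_af(x_{u,a}),\qquad S_u:=\frac1n\sum_af(x_{u,a})f(x_{u,a})^\top,$$

$$Q(z,z'):=\sum_j\frac{2z_jz_j'-\rho_j(z_j^2+z_j'^2)}{2(1-\rho_j^2)}.$$

**Proposition 3.** *Suppose that $|z_w|=O_*(1)$ and $\|S_w-S\|_{\rm HS}=O_*(n^{-1/2})$ for $w\in\{u,v\}$. Then*

$$F_{uv}=Q(z_u,z_v)+O_*(n^{-1/2}),\qquad\log L_{uv}=F_{uv}+I+O_*(n^{-1/8}).$$

*Proof.* On the ball of radius $2\max\{|z_u|,|z_v|\}/(\gamma\sqrt n)$ in $\ell^2$, define

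$$\Psi_w(p):=\frac{\sum_af(x_{w,a})/(1+\langle f(x_{w,a}),p\rangle)}{\sum_a1/(1+\langle f(x_{w,a}),p\rangle)}.$$

We have $\Psi_w(0)=z_w/\sqrt n$. The derivative of $\Psi_w$ on the ball is $-S+O_*(n^{-1/2})$, of norm at most $1-\gamma/2$. So $\Psi_w$ is a contraction of the ball into itself, and there are $p,p'$ with $p=\Psi_u(p')$ and $p'=\Psi_v(p)$. The vectors $\bar p=\sqrt np$ and $\bar p'=\sqrt np'$ satisfy

$$\bar p+S\bar p'=z_u+O_*(n^{-1/2}),\qquad\bar p'+S\bar p=z_v+O_*(n^{-1/2}).\tag{7}$$

Put $\alpha_a=1+\langle f(x_{u,a}),p'\rangle$, $\beta_b=1+\langle f(x_{v,b}),p\rangle$ and $k_{ab}=k(x_{u,a},x_{v,b})$. By the fixed point equations, $[k_{ab}/(n\alpha_a\beta_b)]$ has all row sums equal to $\frac1n\sum_b1/\beta_b$, and all column sums equal to $\frac1n\sum_a1/\alpha_a$. The same equations show that both numbers equal $1/(1+\langle p,p'\rangle)$. Therefore

$$P_{ab}=\frac{(1+\langle p,p'\rangle)k_{ab}}{n\alpha_a\beta_b},\qquad F_{uv}=\sum_a\log\alpha_a+\sum_b\log\beta_b-n\log(1+\langle p,p'\rangle).$$

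By Taylor expansion, up to $O_*(n^{-1/2})$ the weight $F_{uv}$ equals

$$\langle z_u,\bar p'\rangle+\langle z_v,\bar p\rangle-\tfrac12\langle\bar p',S\bar p'\rangle-\tfrac12\langle\bar p,S\bar p\rangle-\langle\bar p,\bar p'\rangle.$$

By (7), this is $\frac12(\langle z_u,\bar p'\rangle+\langle z_v,\bar p\rangle)$ to the same accuracy. Solving (7) gives the first claim.

Next let $B_{ab}:=(k_{ab}-1)/n$, and let $A$ be as in Proposition 2. The entries of $A-B$ are $O_*(n^{-3/2})$, and $\|B\|^2\le\|S_u\|\|S_v\|$. Thus $\|A\|\le\rho_1+O_*(n^{-1/2})$. The matrix $P$ is a product of two factors of Hilbert–Schmidt norm $O_*(1)$, so $A$ has trace norm $O_*(1)$. Proposition 2 therefore applies.

We have $\det({\rm Id}-B^\top B)=\det({\rm Id}-S_uS_v)$. Both $A^\top A-B^\top B$ and $S_uS_v-S^2$ have trace norm $O_*(n^{-1/2})$. On operators of norm at most $1-\gamma/2$, the map $X\mapsto\log\det({\rm Id}-X)$ is $(2/\gamma)$-Lipschitz in trace norm. Since $-\frac12\log\det({\rm Id}-S^2)=I$, the second claim follows from (5). ∎

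### C. Gaussian Snapshots

For each $j$, let $(\xi_{u,j})_u$ be a Gaussian Markov field on $\mathcal T$ with standard normal marginals and edge correlation $\rho_j$. Take these fields independent over $j$. Put

$$\zeta_u:=(\sqrt{\rho_j}\xi_{u,j})_j,\qquad\ell_{uv}:=I+Q(\zeta_u,\zeta_v).$$

We use two published facts about a sum $\Sigma$ of $n$ independent centered vectors, each of norm at most $\tau$.

- In a Hilbert space, $\mathbb P(|\Sigma|\ge x\tau\sqrt n)\le2e^{-x^2/2}$ [17].
- In $\mathbb R^N$, for each $x>0$, one can couple $\Sigma$ with a centered Gaussian vector of the same covariance so that their distance exceeds $x$ with probability at most $CN^{5/2}\exp(-x/(CN^{5/2}\tau))$. This is Zaitsev's theorem [18] combined with the Strassen–Dudley theorem.

**Proposition 4.** *For every $\mathcal T$, the particles and the Gaussian fields can be coupled so that, with probability at least $1-\delta$, all $u\ne v$ satisfy*

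$$|F_{uv}+I-\ell_{uv}|\le\varepsilon_n,\qquad|\log L_{uv}-\ell_{uv}|\le\varepsilon_n,\qquad\text{where }\varepsilon_n:=n^{-1/25}\le\tfrac18.$$

*Proof.* We make a bounded number of estimates per vertex, each with failure probability at most $\delta/(Cs)$. Each snapshot is an i.i.d. sample from $m$, so the first fact gives the hypotheses of Proposition 3. It remains to arrange $|z_u-\zeta_u|=O_*(n^{-1/20})$, because $Q$ is $O_*(1)$-Lipschitz on the relevant ball.

Let $N:=\lfloor n^{1/10}\rfloor$, or the number of eigenfunctions if that is smaller. We have $\sum_{j>N}\rho_j\phi_j(x)^2\le\sqrt{\rho_N}\Lambda\le\Lambda^2/N$. By the first fact and Gaussian concentration, the coordinates beyond $N$ contribute $O_*(n^{-1/20})$ to both $z_u$ and $\zeta_u$. Generate those Gaussian coordinates independently of the particles, and restrict all vectors to $\mathbb R^N$ from now on.

Proceed outward from a root, and let $v$ be a child of $u$. Given everything generated so far, $z_v-Sz_u$ is a sum of $n$ independent centered vectors of norm at most $2\sqrt{\Lambda/n}$. Its covariance $V_u$ is the average over the $x_{u,a}$ of a matrix function with Hilbert–Schmidt norm at most $\Lambda$ and mean $S-S^3$. The first fact gives $V_u=S-S^3+O_*(n^{-1/2})$. Hence $V_u^{1/2}=(S-S^3)^{1/2}+O_*(n^{-1/4})$ in operator norm.

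Apply the second fact conditionally. It supplies a standard Gaussian $\omega_v\in\mathbb R^N$, independent of the past, with

$$z_v-Sz_u=V_u^{1/2}\omega_v+O_*(n^{-1/4}\log n).$$

Set $\zeta_v:=S\zeta_u+(S-S^3)^{1/2}\omega_v$. At the root, couple $z$ directly with $\zeta\sim\mathcal N(0,S)$. The resulting field has the required law. Since $|\omega_v|=O_*(\sqrt N)$,

$$|z_v-\zeta_v|\le(1-\gamma)|z_u-\zeta_u|+O_*(n^{-1/5}).$$

Summing the geometric series bounds the error at every vertex by $O_*(n^{-1/5})$. ∎

A *swap* of a tree is a pair $(e,uv)$ in which $uv$ is a non-edge and $e$ lies on the path from $u$ to $v$. A tree is the unique maximum spanning tree if $uv$ is lighter than $e$ in every swap. It is not a maximum spanning tree if $uv$ is heavier than $e$ in some swap.

**Corollary 1.** *If $\mathcal T$ is uniformly random, then*

$$\mathbb P(\mathcal T^{\rm opt}\ne\mathcal T)\le(1+e^{4\varepsilon_n})\,\mathbb P(\mathcal T^{\rm ML}\ne\mathcal T)+\delta.$$

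*Proof.* Condition on data for which all $|F_{uv}+I-\log L_{uv}|\le2\varepsilon_n$. If the two estimators agree, their conditional errors are equal. Otherwise, $\mathcal T^{\rm ML}$ has a swap with $F_{uv}\ge F_e$. Performing it gives a tree whose posterior is at least $e^{-4\varepsilon_n}$ times that of $\mathcal T^{\rm ML}$. The conditional error of $\mathcal T^{\rm ML}$ is then at least $1/(1+e^{4\varepsilon_n})$. ∎

## III. Solution of the Tree Recovery Problem

By Proposition 4, it suffices to study swaps under the weights $\ell$. We consider a sequence of models with

$$D\to\infty,\qquad\log(1/\gamma)=o(D).\tag{8}$$

### A. Swap Estimates

Let $\mathbb P_1$ be the law of $(\xi_u,\xi_v)$ on an edge, and $\mathbb P_0$ the product of its marginals. Then $\ell=\log(d\mathbb P_1/d\mathbb P_0)$. Passing to the coordinates $\xi_{u,j}\pm\xi_{v,j}$ shows that, under $\mathbb P_1$,

$$\ell=I+\sum_j\frac{\rho_j}2(\chi_j-\chi_j'),\tag{9}$$

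where the $\chi_j,\chi_j'$ are independent squared standard normals. With $\nu_p:=\sum_j\rho_j^{2p}$, it follows that

$$\mathbb E_1e^{-\theta\ell}=\mathbb E_0e^{(1-\theta)\ell}=e^{-J(\theta)},\qquad J(\theta)=\sum_{p\ge1}\frac{\theta-\theta^{2p}}{2p}\nu_p.\tag{10}$$

The function $\theta(1-\theta)/(1+3\theta)$ increases on $[0,1/3]$, and hence so does each $(\theta-\theta^{2p})/(1+3\theta)$. Thus the maximum in (4) is attained in $[1/3,1)$. Also $\Gamma_{\rm far}\ge J(1/3)\ge D/9$ and $\frac12\log(5/4)D\le\Gamma_{\rm near}\le D/4$. Hence

$$D/9\le\Gamma\le D/4.\tag{11}$$

In a swap $(e,uv)$, deleting $e$ from the path between $u$ and $v$ leaves two paths. We call these the *arms* of the swap.

**Proposition 5.** *If a swap has an arm of length at least $i\ge1$, then $\mathbb Ee^{(\ell_{uv}-\ell_e)/2}\le e^{-\psi(i)}$, where*

$$\psi(i):=\frac12\sum_j\log\Big(1+\frac{\rho_j^2(1-\rho_j^i)}{2(1-\rho_j^2)}\Big).$$

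*Moreover, $\psi(1)=\Gamma_{\rm near}$ and $\psi(i)\ge2(1-\rho_1^i)\Gamma_{\rm far}$.*

*Proof.* The expectation factorizes over $j$, so consider one coordinate, with correlation $\rho$. Write $e=u'v'$, and let $i_1={\rm dist}(u,u')$ and $i_2={\rm dist}(v,v')\ge i$.

The field has density $e^{\ell_e}$ with respect to the law under which the two sides of $e$ are independent. Under that law, the quantity to be bounded is $\mathbb E\,h(\xi_{u'},\xi_{v'})h(\xi_u,\xi_v)$, where $h=e^{\ell/2}$. In terms of the orthonormal Hermite coefficients of $h$, it equals $\sum_{p,p'}\rho^{i_1p+i_2p'}\hat h_{pp'}^2$.

This is largest when $i_1=0$ and $i_2=i$. In that case, integrating out $\xi_u$ leaves

$$\mathbb E\exp\Big(-\frac{\rho^2(\xi_v-\xi_{v'})^2}{8(1-\rho^2)}\Big)=\Big(1+\frac{\rho^2(1-\rho^i)}{2(1-\rho^2)}\Big)^{-1/2}.$$

For the last claim, concavity of the logarithm gives $\psi(i)\ge(1-\rho_1^i)\psi(\infty)$, where $\psi(\infty)=\sum_p(1-2^{-p})\nu_p/(2p)$. Comparing with (10) term by term, it suffices to show that

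$$a_p:=2^p(1-\theta)+4(2\theta^2)^p\ge1+3\theta\qquad(0\le\theta\le1).$$

For $p=1$ this says $8\theta^2-5\theta+1\ge0$, which holds. For $p=2$ it follows from $16\theta^4\ge8\theta-3$. For $p\ge2$ and $t=2\theta^2$, we have $a_{p+1}-a_p=2^p(1-\theta)-4t^p(1-t)$. This is nonnegative if $t\ge1$. If $t<1$, then $2^p(1-\theta)>1\ge4t^p(1-t)$. ∎

Set $r:=\lceil(D+\log s)^2/\gamma\rceil+1$. By (8), $\log r=o(D+\log s)$.

**Proposition 6.** *Consider connected vertex sets of a fixed tree, at mutual distances greater than $2r$. The joint law of $\xi$ on these sets is within total variation $o(s^{-3})$ of the product of its laws on the individual sets.*

*Proof.* Root the tree in one of the sets, and order the sets by the depth of their top vertices. Let $v$ be the top of a set other than the first, and let $w$ be its ancestor at distance $r$.

No earlier set meets the subtree of $w$. Such a set would either contain $w$ or have its top in that subtree no deeper than $v$, and so would come within $2r$ of $v$. By the Markov property, the mutual information between the current set and all earlier ones is at most that between $\xi_w$ and $\xi_v$. This is

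$$-\frac12\sum_j\log(1-\rho_j^{2r})\le De^{-2(D+\log s)^2}.$$

Sum over the sets and apply Pinsker's inequality. ∎

We also need two facts about a uniformly random tree. If $s_e$ denotes the size of the smaller side of the edge $e$, then

$$\mathbb P({\rm dist}(u,v)=i)\le\frac{i+1}s,\qquad\mathbb E\sum_e\sqrt{s_e}\le Cs\log s.\tag{12}$$

For the first, there are at most $s^{i-1}$ possible paths of length $i$ from $u$ to $v$, and each lies in $(i+1)s^{s-i-2}$ trees. For the second, the expected number of edges with $s_e=i\le s/2$ is at most $\binom si i^{i-1}(s-i)^{s-i-1}/s^{s-2}$. By Stirling's formula this is at most $Csi^{-3/2}$.

### B. Recovery below the Threshold

From now on in this section, $\mathcal T$ is uniformly random and $\epsilon\in(0,1)$ is fixed.

**Proposition 7.** *If $\log s\le(1-\epsilon)\Gamma$, then with probability tending to one, every swap has $\ell_{uv}<\ell_e-1$.*

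*Proof.* Call a swap *bad* if it violates this inequality. By (11), $r=e^{o(\Gamma)}$.

*Both arms have length at most $2r$.* By (12), the expected number of such swaps is at most $Csr^3$. By Proposition 5, each is bad with probability at most $e^{1/2-\Gamma}$. The product tends to zero.

*Exactly one arm has length at most $2r$.* Such a swap is determined by a pair of vertices within distance $2r+1$ and one further vertex. So their expected number is at most $Cs^2r^2$. By Proposition 5, each is bad with probability at most $e^{-(2-o(1))\Gamma}$. Again the product tends to zero.

*Both arms are longer than $2r$.* By Proposition 6, at a total cost $o(1)$, we may take $\ell_e$ and $\ell_{uv}$ to be independent, distributed under $\mathbb P_1$ and $\mathbb P_0$ respectively. Let $\theta\ge1/3$ attain the maximum in (4). Put

$$R=(1-\epsilon)\Gamma,\qquad U=\tfrac32R-\ell_e,\qquad V=\tfrac32R-\ell_{uv},\qquad b_e=\tfrac12\log(s/s_e).$$

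Since $J(\theta)\ge\frac{1+3\theta}2R+\epsilon\Gamma$, equations (10) and (12) give

$$\mathbb Ee^{\theta U}\le s^{-1/2}e^{-\epsilon\Gamma},\qquad\mathbb Ee^{-(1-\theta)V}\le s^{-2}e^{-\epsilon\Gamma},\qquad\mathbb E\sum_ee^{-b_e}\le C\sqrt s\log s.\tag{13}$$

By Markov's inequality, with probability tending to one, no pair of this kind has $V<0$ and no edge has $\theta U>b_e$.

Any remaining bad swap has $0\le V\le U+1$ and $\theta U\le b_e$. Since $1-\theta\le2\theta$, it satisfies

$$\theta U-(1-\theta)V\ge-\theta U-2\theta\ge-b_e-2.$$

By (13), this has probability at most $e^{b_e+2}s^{-5/2}e^{-2\epsilon\Gamma}$. At most $s\,s_e=s^2e^{-2b_e}$ pairs form a swap with $e$. The expected number of remaining bad swaps is therefore at most $Ce^{-2\epsilon\Gamma}\log s$, which tends to zero. ∎

### C. Failure above the Threshold

**Proposition 8.** *If $\log s\ge(1+\epsilon)\Gamma$, then with probability tending to one, some swap has $\ell_{uv}\ge\ell_e+\sqrt D$.*

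*Proof.* Now $D\le9\log s$, so $r=s^{o(1)}$ and $e^{o(D)}=s^{o(1)}$. Let $M:=\lfloor s^{1-\epsilon/4}\rfloor$. Then

$$Me^{-\Gamma}\ge s^{\epsilon/4}/2.\tag{14}$$

Let $\mathcal S$ consist of those vertices among $1,\dots,M$ that are farther than $2r+4$ from all the others. Call a pair *distant* if its distance is at least $\sqrt M$. By (12), with probability tending to one, $|\mathcal S|\ge M/2$ and $\mathcal S$ contains at least $M^2/4$ distant pairs. Fix such a tree.

*Case $\Gamma=\Gamma_{\rm near}$.* For a path $u,w,v$ of two edges, put $Z:=\ell_{uv}-\ell_{uw}$. By the computation in Proposition 5, $d\tilde{\mathbb P}:=e^{Z/2+\Gamma}d\mathbb P$ is a probability law. Under it, given $\xi_w$ and $\xi_v$, the variable $\xi_{u,j}$ is normal with mean $\rho_j(\xi_{w,j}+\xi_{v,j})/2$ and variance $1-\rho_j^2$. So $Z$ is conditionally a centered normal with variance

$$\sum_j\frac{\rho_j^2(\xi_{v,j}-\xi_{w,j})^2}{1-\rho_j^2}.$$

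Under $\tilde{\mathbb P}$, this is a sum of independent squared standard normals with weights $\tau_j/(1+\tau_j/4)$, where $\tau_j=2\rho_j^2/(1+\rho_j)$. The weights lie in $[\frac45\rho_j^2,2\rho_j^2]$, so the sum lies in $[D/2,3D]$ with probability tending to one. Thus $\tilde{\mathbb P}(\sqrt D\le Z\le2\sqrt D)$ is bounded below, and

$$\mathbb P(Z\ge\sqrt D)\ge e^{-\Gamma-o(D)}.$$

Choose such a path containing each vertex of $\mathcal S$. These paths are more than $2r$ apart. Proposition 6 and (14) show that one of them has $Z\ge\sqrt D$ with probability tending to one.

*Case $\Gamma=\Gamma_{\rm far}$.* At a maximizer $\theta$ in (4), we have $J=\frac{1+3\theta}2\Gamma$ and $J'=\frac32\Gamma$. By (10), $\Gamma/2=J-\theta J'\ge\theta^2D/2$. So (11) gives $\theta\le1/2$. Define

$$d\tilde{\mathbb P}:=e^{J-\theta\ell}d\mathbb P_1=e^{J+(1-\theta)\ell}d\mathbb P_0.$$

This tilt divides $\chi_j$ and $\chi_j'$ in (9) by $1+\theta\rho_j$ and $1-\theta\rho_j$, respectively. Thus $\ell$ has mean $\frac32\Gamma$ and variance in $[D,3D]$ under $\tilde{\mathbb P}$, and it is asymptotically normal by Lyapunov's theorem.

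We first find light edges. Undoing the tilt gives

$$\mathbb P_1\big(\ell\le\tfrac32\Gamma-\sqrt D\big)\ge e^{-\Gamma/2-o(D)}.$$

The path of a distant pair contains at least $\sqrt M/(2r+2)$ edges that are more than $2r$ apart. By Proposition 6 and (14), the probability that none of them is this light is at most $\exp(-s^{\epsilon/8-o(1)})+o(s^{-3})$. So with probability tending to one, every distant pair has an edge with $\ell_e\le\frac32\Gamma-\sqrt D$ on its path.

It remains to find a distant pair with $\ell_{uv}\ge\frac32\Gamma$. Let $h$ be the density of either marginal of $\tilde{\mathbb P}$ with respect to the standard Gaussian law. Since $\mathbb P_0$ is a product law,

$$2\,\tilde{\mathbb E}\log h\le{\rm D_{KL}}(\tilde{\mathbb P}\,\|\,\mathbb P_0)=2\Gamma.$$

The marginal has independent Gaussian coordinates with variances $\sigma_j^2=(1-\theta\rho_j^2)/(1-\theta^2\rho_j^2)$. So $\log h$ has variance $\frac12\sum_j(\sigma_j^2-1)^2\le D$. Hence the event

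$$E:=\big\{0\le\ell_{uv}-\tfrac32\Gamma\le\sqrt D,\quad\max\{h(\xi_u),h(\xi_v)\}\le e^{\Gamma+D^{2/3}}\big\}$$

has $\tilde{\mathbb P}$-probability bounded below.

Put $W_{uv}:=\mathbf 1_E\,d\tilde{\mathbb P}/d\mathbb P_0$. By Proposition 6 we may take the $\xi_u$, $u\in\mathcal S$, to be independent. For distinct $u,v,w$,

$$\mathbb EW_{uv}=\tilde{\mathbb P}(E),\qquad\mathbb EW_{uv}^2\le e^{2\Gamma+\sqrt D},\qquad\mathbb EW_{uv}W_{uw}\le e^{\Gamma+D^{2/3}}.$$

The last bound holds because $\mathbb E[W_{uv}\mid\xi_u]\le\min\{h(\xi_u),e^{\Gamma+D^{2/3}}\}$. Sum $W_{uv}$ over the distant pairs in $\mathcal S$. The ratio of the variance of this sum to its squared mean is at most $e^{o(D)}(e^{2\Gamma}/M^2+e^\Gamma/M)$, which tends to zero by (14). So the sum is positive with probability tending to one. ∎

Combining these propositions gives the main result.

> **Theorem 1.** *There is an absolute constant $C_0$ with the following property. Consider a sequence of models with $D\to\infty$, $\log(1/\gamma)=o(D)$ and $n\ge(\Lambda+1/\gamma+\log s)^{C_0}$. Let $\mathcal T$ be uniformly random, and fix $\epsilon\in(0,1)$.*
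>
> *(i) If $\log s\le(1-\epsilon)\Gamma$, then $\mathbb P(\mathcal T^{\rm opt}=\mathcal T)\to1$.*
>
> *(ii) If $\log s\ge(1+\epsilon)\Gamma$, then $\mathbb P(\widehat{\mathcal T}=\mathcal T)\to0$ for every estimator $\widehat{\mathcal T}$.*

*Proof.* Apply Proposition 4 with $\delta=e^{-D}$, which is allowed because $D\le\Lambda$. In case (i), Proposition 7 gives $F_{uv}<F_e$ for all swaps. In case (ii), Proposition 8 gives a swap with $L_{uv}>L_e$. So $\mathcal T^{\rm ML}$ fails with probability tending to one, and no estimator does better. ∎

**Remark 1 (Two kinds of error).** Above $\Gamma_{\rm near}$, a vertex prefers a neighbor of its true neighbor. Above $\Gamma_{\rm far}$, two distant snapshots resemble each other by chance and displace a light edge between them. Either can come first. If $\rho_1\to0$, then $\Gamma_{\rm far}\sim D/9$ and $\Gamma_{\rm near}\sim D/4$. For planar Brownian motion, $\Gamma_{\rm near}$ is the smaller (Example 1).

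**Remark 2 (Fixed trees).** For every fixed tree and $n\ge\Theta^{C_0}$, Propositions 4 and 5 give $\mathbb P(\mathcal T^{\rm opt}\ne\mathcal T)\le\delta+s^3e^{-\Gamma_{\rm near}}$.

## IV. Recovery with Any Number of Particles

We now drop the assumption on $n$, so the Gaussian approximation is no longer available. We also let each edge have an unknown duration $t_e\in[1,\kappa]$, during which particles move by $k_{t_e}$. Let $t_{uv}$ be the total duration of the path from $u$ to $v$. Put

$$D_t:=\sum_j\rho_j^{1+t},\qquad G:=D_\kappa-D_{\kappa+1}\in(0,\Lambda].$$

Then $D_t-D_{t+1}\ge G$ for all $t\le\kappa$. We run the algorithm of [1] with a different ground cost. Below, $c_0>0$ is a sufficiently small absolute constant.

> **Algorithm 1: Optimal MSB with a tempered ground cost**
>
> **Require:** snapshots $\mu_1,\dots,\mu_s$, kernel $k$, duration bound $\kappa$.
>
> 1. Set $q\gets c_0(G/\Lambda)\min\{1,n/\Lambda\}$ and $\tilde k\gets1-q+qk$.
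> 2. For each pair, compute the weight $\tilde F_{uv}$ given by (2) with $\tilde k$ in place of $k$.
> 3. Return a maximum spanning tree for $\tilde F$.

The output is the optimal MSB tree for the cost $\eta\log(\Lambda/\tilde k)$. We will show that $\tilde F_{uv}$ concentrates near $qD_{t_{uv}}$.

### A. Upper Tail and Mean

Define $\tilde L$ by (5) with the kernel $\tilde k$. The next proof uses the cycle computation of [8], [9]. It also uses the van der Waerden inequality ${\rm per}(nP)\ge n!$ for doubly stochastic $P$ [19].

**Proposition 9.** *For any $q\in(0,1]$ and all $u,v$, including $u=v$,*

$$\mathbb Ee^{\tilde F_{uv}}\le\mathbb E\tilde L_{uv}\le\prod_j(1-q\rho_j^{1+t_{uv}})^{-1}.$$

*Proof.* The first inequality follows from (5) and the van der Waerden inequality. Put $\lambda_j=q\rho_j^{1+t_{uv}}$. For a permutation $\pi$, the expectation of $\prod_a\tilde k(x_{u,a},x_{v,\pi(a)})$ factorizes over the cycles of $\pi$. By (3), a cycle of length $i$ contributes $1+\sum_j\lambda_j^i$. Averaging over $\pi$ gives the complete homogeneous symmetric polynomial of degree $n$ in $1,\lambda_1,\lambda_2,\dots$. This is at most $\prod_j(1-\lambda_j)^{-1}$. ∎

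**Proposition 10.** *For $q\le1/4$ and $u\ne v$, we have $\mathbb E\tilde F_{uv}\ge qD_{t_{uv}}-Cq^2\Lambda(1+\Lambda/n)$.*

*Proof.* Let $d_a$ and $d_b'$ be the row and column sums of $[k_{ab}/n]$, where $k_{ab}=k(x_{u,a},x_{v,b})$. Put

$$Y:=q^2\sum_a(d_a-1)^2+q^2\sum_b(d_b'-1)^2.$$

Obtain $P'$ from $[qk_{ab}/n]$ by setting to zero all rows and columns whose sums exceed $1/2$. The mass removed is at most $8Y$, because $qd_a>1/2$ implies $qd_a\le8q^2(d_a-1)^2$.

Let $P'$ have row sums $r_a$, column sums $r_b'$ and total mass $w$. Adding $P''_{ab}:=(1-r_a)(1-r_b')/(n-w)$ makes it doubly stochastic. Insert $P'+P''$ in (2) and apply the log-sum inequality, pairing $P'$ with $qk/n$ and $P''$ with $(1-q)/n$. The first part contributes zero, so

$$\tilde F_{uv}\ge(n-w)\log\frac{n-w}{n(1-q)}-\sum_a(1-r_a)\log\frac{1-r_a}{1-q}-\sum_b(1-r_b')\log\frac{1-r_b'}{1-q}.$$

Now use $x-y\le x\log(x/y)\le x-y+(x-y)^2/y$. Since $0\le r_a\le qd_a$, we also have $(r_a-q)^2\le q^2(d_a-1)^2+qd_a-r_a$, and likewise for the columns. Together these give

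$$\tilde F_{uv}\ge w-nq-CY\ge q\Big(\sum_ad_a-n\Big)-CY.$$

Finally, $\mathbb E\sum_ad_a=n+D_{t_{uv}}$. By independence of the particles, both $\mathbb E(d_a-1)^2$ and $\mathbb E(d_b'-1)^2$ are at most $\Lambda^2/n^2+D/n$. ∎

### B. Lower Tail

We use the exponential Efron–Stein inequality [20, Thm. 2]. Let $F$ be a function of independent variables, and let $F^{(a)}$ be its value after resampling the $a$th one. Put $V:=\sum_a\mathbb E'(F^{(a)}-F)_+^2$, where $\mathbb E'$ averages over the resampled variable. For $\lambda,\vartheta>0$ with $\lambda\vartheta<1$,

$$\log\mathbb Ee^{-\lambda(F-\mathbb EF)}\le\frac{\lambda\vartheta}{1-\lambda\vartheta}\log\mathbb Ee^{\lambda V/\vartheta}.\tag{15}$$

We bound $V$ by the self-weights $\tilde F_{uu}$ and $\tilde F_{vv}$, whose exponential moments Proposition 9 controls.

**Proposition 11.** *Let $q\le1/48$ and $1\le q\Lambda\le n$. For $u\ne v$ and $0<\lambda\le1/C$,*

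$$\log\mathbb Ee^{-\lambda(\tilde F_{uv}-\mathbb E\tilde F_{uv})}\le C\lambda^2q\Lambda.$$

*Proof.* Write $F=\tilde F_{uv}$, $x_a=x_{u,a}$ and $y_a=x_{v,a}$. The pairs $(x_a,y_a)$ are independent. The dual of (2) is

$$F=\min_{\alpha,\beta>0}\{n\log Z+\Delta\},\quad Z:=\frac1{n^2}\sum_{a,b}\alpha_a\tilde k(x_a,y_b)\beta_b,\quad\Delta:=-\sum_a\log(\alpha_a\beta_a).\tag{16}$$

Take a minimizer with $\sum_a\alpha_a=\sum_b\beta_b=n$. Define

$$A:=\frac1n\sum_a\alpha_a\tilde k(x_a,\cdot),\qquad B:=\frac1n\sum_b\beta_b\tilde k(y_b,\cdot),$$

and define $A_0,B_0$ in the same way with $k_{1/2}$ in place of $\tilde k$. Optimality gives $\alpha_aB(x_a)=\beta_aA(y_a)=Z$. Also $A,B,Z\ge1-q$. With $\varphi(t):=(\sqrt t-1)^2$, put

$$H:=nq\int\big(\varphi(A_0)+\varphi(B_0)\big)dm,\qquad W:=\tilde F_{uu}+\tilde F_{vv}.$$

We record three estimates:

$$\sum_a\big(\varphi(\alpha_a)+\varphi(\beta_a)\big)\le\Delta,\qquad n\int\big(\varphi(A)+\varphi(B)\big)dm\le H,\qquad n(1-Z)_+\le3H.\tag{17}$$

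The first follows from $\varphi(t)\le t-1-\log t$. The second is Jensen's inequality, since $A=1-q+q\int k_{1/2}(\cdot,y)A_0(y)\,dm(y)$. The third follows from $Z=1+q\int(A_0-1)(B_0-1)dm$ and the inequality $(t-1)(t'-1)\ge-3(\varphi(t)+\varphi(t'))$ for $t,t'\ge0$.

*Step 1: $V\le C(\Delta+H+q\Lambda)$.* Replace $(x_a,y_a)$ by an independent copy $(x',y')$. In (16), replace $\alpha_a$ by $\min\{1,1/B(x')\}$ and $\beta_a$ by $\min\{1,1/A(y')\}$, and keep the other weights.

Row and column $a$ previously contributed $2Z-ZP_{aa}$ to $nZ$, where $P$ is the optimal plan. They now contribute at most $2+2q\Lambda/n$, because $\tilde k\le2q\Lambda$. Using $\log t\le t-1$, we get

$$F^{(a)}-F\le\log(\alpha_a\beta_a)+\log_+B(x')+\log_+A(y')+\frac{2(1-Z)}Z+P_{aa}+\frac{2q\Lambda}{nZ}.$$

We have $\log_+^2t\le4\varphi(t)$. Also $P_{aa}=\tilde k(x_a,y_a)\beta_a/(nB(x_a))$, so $\sum_aP_{aa}^2\le\sum_aP_{aa}\le4q\Lambda$. Square the positive parts, average, and sum over $a$. The claim follows from (17) and $q\Lambda\le n$.

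*Step 2: $\Delta+H\le CW$.* The matrix defining $\tilde F_{uu}$ is symmetric, so its normalized dual minimizer has the form $(\alpha^\circ,\alpha^\circ)$. Let $A_0^\circ$ be the corresponding density and $\chi:=\int(A_0^\circ-1)^2dm$. Then

$$\tilde F_{uu}=n\log(1+q\chi)-2\sum_a\log\alpha_a^\circ,$$

and both terms are nonnegative. Since $\int\varphi(A_0^\circ)dm\le\min\{\chi,2\}$, we obtain

$$nq\int\varphi(A_0^\circ)dm\le2\tilde F_{uu},\qquad2\sum_a\varphi(\alpha_a^\circ)\le\tilde F_{uu}.$$

The Markov kernel $k_{1/2}$ contracts Hellinger distance, so

$$n\int\big(\sqrt{A_0}-\sqrt{A_0^\circ}\big)^2dm\le\sum_a\big(\sqrt{\alpha_a}-\sqrt{\alpha_a^\circ}\big)^2\le2\sum_a\varphi(\alpha_a)+\tilde F_{uu}.$$

The triangle inequality, together with the same estimates for $v$, gives $H\le4q\Delta+5W$.

Next insert the two symmetric minimizers in (16). The Cauchy–Schwarz inequality for the positive semidefinite kernel $\tilde k$ gives $F\le W/2$. This is the nonnegativity of the Sinkhorn divergence [21]. By (17),

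$$\Delta=F-n\log Z\le W/2+6H.$$

Since $q\le1/48$, these two bounds imply $\Delta+H\le CW$.

*Step 3.* By Cauchy–Schwarz and Proposition 9, $\mathbb Ee^{W/2}\le e^{2q\Lambda}$. Steps 1 and 2 then give $\log\mathbb Ee^{V/C}\le3q\Lambda$ for a suitable $C$. Apply (15) with $\vartheta=C\lambda$. ∎

> **Theorem 2.** *There is an absolute constant $c_1>0$ such that, for every $n\ge1$, every tree and all durations in $[1,\kappa]$, Algorithm 1 returns $\mathcal T$ with probability at least*
> $$1-s^2\exp\big(-c_1(G/\Lambda)^3\min\{n,\Lambda\}\big).$$

*Proof.* Note that $qG^2/\Lambda=c_0(G/\Lambda)^3\min\{n,\Lambda\}$ and $q\Lambda\le n$. If $q\Lambda<1$, the claim is trivial for $c_1\le c_0$. So assume $q\Lambda\ge1$.

Proposition 9 gives $\log\mathbb Ee^{\tilde F_{uv}}\le qD_{t_{uv}}+q^2\Lambda\le qD_{t_{uv}}+qG/4$. Proposition 10 gives $\mathbb E\tilde F_{uv}\ge qD_{t_{uv}}-qG/4$. Apply Markov's inequality to the upper tail, and Proposition 11 with $\lambda=G/(C\Lambda)$ to the lower tail. This yields

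$$\mathbb P\big(|\tilde F_{uv}-qD_{t_{uv}}|\ge qG/2\big)\le2e^{-qG^2/(C\Lambda)}.$$

Take a union bound over the pairs. Every swap has $t_{uv}\ge t_e+1$, so $D_{t_{uv}}\le D_{t_e}-G$. Outside the exceptional event, every swap therefore has $\tilde F_{uv}<\tilde F_e$. ∎

## V. Results for Brownian Particles

Let the particles be Brownian on $\mathbb R^d/\mathbb Z^d$, with variance $\eta$ per coordinate in one step. The ground cost is then the periodized version of $|x-y|^2/2$. The eigenvalues are $e^{-2\pi^2\eta|j|^2}$ for $j\in\mathbb Z^d\setminus\{0\}$. For fixed $d$ and $\kappa$, Riemann sums give, as $\eta\to0$,

$$D\sim(4\pi\eta)^{-d/2},\qquad\Lambda\asymp G\asymp D,\qquad\gamma\asymp\eta,\qquad\nu_p/D\to p^{-d/2}.$$

Also $\nu_p=O((p\eta)^{-d/2})$ uniformly in $p$. So $I=O(D)$ and $\Gamma/D\to\beta_d$, where

$$\beta_d:=\min\left\{\frac{(2/\pi)^{d/2}}2\int_{\mathbb R^d}\log\Big(1+\frac{e^{-2|x|^2}}{2+2e^{-|x|^2}}\Big)dx,\ \ \max_{0\le\theta\le1}\sum_{p\ge1}\frac{\theta-\theta^{2p}}{(1+3\theta)\,p^{1+d/2}}\right\}.$$

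**Corollary 2.** *Fix $d$ and $\kappa$. There are positive constants $C_d$, $c_{d,\kappa}$ and $\eta_0$ for which the following hold.*

*(i) Let $\eta\to0$ and $n\ge(1/\eta+\log s)^{C_d}$. For a uniformly random tree with unit durations, exact recovery has a sharp threshold at $\log s=\beta_d(4\pi\eta)^{-d/2}$, and $\mathcal T^{\rm opt}$ attains it.*

*(ii) Let $\eta\le\eta_0$, $n\ge1$ and $n_*:=\min\{n,\eta^{-d/2}\}$. Algorithm 1 errs with probability at most $s^2e^{-c_{d,\kappa}n_*}$, for every tree and all durations in $[1,\kappa]$. Conversely, if $\log s\ge C_dn_*$, every estimator errs with probability at least $1/2$ on a uniformly random tree with unit durations.*

*Proof.* Theorems 1 and 2 give everything except the converse in (ii). We prove it separately for the two terms in $n_*$.

By Proposition 1, the mutual information between $\mathcal T$ and the data is at most $(s-1)\mathbb E\log L_e$. Jensen's inequality and Proposition 9 with $q=1$ bound this by $2I(s-1)$. By Fano's inequality, every estimator succeeds with probability at most $(4I+1)/\log s$. This is at most $1/2$ when $\log s\ge C_d\eta^{-d/2}$.

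Now let $\log s\ge C_dn$, and reveal the particle labels. The best estimator then maximizes $\prod_{uv\in\mathcal T}\prod_ak(x_{u,a},x_{v,a})$. On a path $u,w,v$, a given particle has $k(x_{u,a},x_{v,a})>k(x_{u,a},x_{w,a})$ with some probability $p$. As $\eta\to0$, $p$ tends to $\mathbb P(|\omega+\omega'|<|\omega|)>0$, where $\omega,\omega'$ are independent standard normal vectors. If this inequality holds for all $n$ particles, then $\mathcal T$ does not maximize the likelihood.

Every tree contains $\lfloor(s-1)/2\rfloor$ edge-disjoint paths of two edges, and increments on different edges are independent. So the success probability is at most $(1-p^n)^{\lfloor(s-1)/2\rfloor}\le1/2$. ∎

**Example 1.** For $d=2$, the first entry in $\beta_d$ is

$$\int_0^1\log\Big(1+\frac{\rho^2}{2+2\rho}\Big)\frac{d\rho}\rho=0.144\ldots$$

The second exceeds $0.21$, as $\theta=1/3$ shows. So the planar threshold is $\log s\approx0.0115/\eta$. Near this threshold, a number of particles polylogarithmic in $s$ suffices.

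## VI. Conclusion

The optimal MSB recovers the tree that generated a collection of snapshots, even when all snapshots have the same law and the particles carry no labels. With polynomially many particles, it attains the exact information-theoretic threshold for a uniformly random tree. For Brownian particles, a tempered cost attains the optimal order for every population size.

Our results assume that one population is observed at equilibrium, and that the dynamics are known apart from the edge durations. We have not optimized the exponent $C_0$. The sharp constant when $n$ is of order $D$ remains open.
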